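# Worst-Case Policy Loss of Tabular C51 with Cross-Entropy Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** C51 learns return distributions by taking cross-entropy gradient steps on softmax logits. Its standard tabular theory covers a different update, which mixes probabilities directly, and whether any guarantee for control carries over to the gradient update has been open since 2018. We show that even approximate optimality fails, by essentially the largest possible amount. Let the $K$ atoms span $[-1,1]$. For every discount $\gamma\in(0,1)$ and every $K\ge2\lceil1/\gamma\rceil+2$, we construct a finite MDP with a unique optimal policy and a state at which tabular C51 eventually selects only actions that lose $2-O(K^{-1/2})$. No action can lose more than $2$. With 51 atoms, the loss exceeds 79% of the value range. No target is ever clipped, the result holds from every initialization in a prescribed ball, and its probability tends to one as the step sizes are scaled down. We also determine the effect of averaging the iterates: the asymptotic loss is then at most $2\gamma$, and it can be $\gamma(2-O(K^{-1/2}))$.

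## 1. Introduction

Value-based agents are now often trained with a classification loss. The prototype is C51 (Bellemare et al. 2017), which represents each return distribution by a softmax over a fixed grid and minimizes cross-entropy to a bootstrapped target. It is a component of Rainbow (Hessel et al. 2018), and related losses have been proposed as a general replacement for regression (Farebrother et al. 2024). Rowland et al. (2018) proved that tabular categorical Q-learning finds the optimal policy when the gradient step is replaced by a mixture of probability vectors. They left open whether such results hold for the gradient step itself.

For control, the main issue is the quality of the policy. Estimates that fail to converge may do no harm if they only alternate between actions of nearly equal value. One could therefore hope for a bound on the policy loss that improves with a finer grid, smaller steps, or a shorter horizon. We study the worst-case loss that persists for all large times, in a lookup table whose entries are all sampled equally often.

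Two facts suggest that this loss should be small. First, the greedy action changes only when two estimated means are equal, so a change of action causes no jump in the mean of any target. Second, the time average of each estimate equals the time average of its target. An action whose successors are valued accurately thus cannot stay overestimated.

Our construction respects both facts. A small subsystem keeps switching between two return distributions with almost the same mean. Each switch moves target mass onto atoms with very negative logits. While these logits recover, the softmax places the mass on other atoms, which we arrange to lie at the top of the grid. Each action is overestimated only briefly, but the switches are staggered so that some bad action is overestimated at every moment.

### 1.1. Contributions

- We construct an MDP on which the greedy policy of tabular C51 has a permanent loss of $2-O(K^{-1/2})$, against a trivial upper bound of $2$ (Sections 2 and 3). Hence no nontrivial policy guarantee holds uniformly in $K$, for any positive discount. In particular, the question of Rowland et al. has a negative answer for control.
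- We show that the failure is robust. One MDP works for all initial tables in a prescribed ball and all sufficiently small Robbins–Monro step sizes. Minibatches, target tables with bounded lag, and Double-DQN action selection are all covered (Section 3).
- We find the corresponding worst case for time-averaged estimates. On every MDP they are asymptotically between $Q^*$ and $Q^*+2\gamma$. The resulting loss bound of $2\gamma$ is sharp as $K\to\infty$ (Section 4).

### 1.2. Related Work

Three lines of work are relevant: the theory of categorical learning, failures of value-based control, and transients in learning dynamics.

**Categorical distributional learning.** Rowland et al. (2018) analyze the mixture update, assuming for control that the optimal policy is unique and that targets stay within the grid. Our MDPs satisfy both assumptions. Lyle et al. (2019) show that the mixture update has the same means as classical temporal-difference learning, and that a nonlinear parameterization can break this equivalence. Kastner et al. (2025) prove convergence for a preconditioned version of the cross-entropy update. Thakoor et al. (2022) prove convergence of a tabular cross-entropy rule that learns the discounted state distribution of a fixed policy. We know of no published bound on the asymptotic policy loss of the unmodified update.

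**Failures of value-based control.** Tabular Q-learning converges (Watkins and Dayan 1992). With function approximation, value-based methods can diverge (Baird 1995), chatter (Gordon 1996), or reach the worst policy (Young and Sutton 2020). Our examples share no parameters between state–action pairs. Maximizing over inaccurate estimates is a well-known source of overestimation (Thrun and Schwartz 1993, van Hasselt et al. 2016). Here the inaccuracies come from the mean dynamics, so they survive as sampling noise vanishes.

**Transients and oscillators.** Xiao and Jia (2026) describe binary logistic gradient descent at large initialization by a minimum-norm velocity rule, and show that an evaluation loss can peak between two benign endpoints. Lemma 4 uses a softmax counterpart of this limit, which we prove directly. Our switching subsystem has the structure of the astable multivibrator of Abraham and Bloch (1919). The passage from stochastic updates to perturbed differential equations is standard (Kushner and Yin 2003).

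## 2. Construction of the MDP

We define the algorithm and then build the MDP in two stages. The first produces sustained switching, and the second converts it into a large error.

### 2.1. Tabular C51

The atoms are $z_i=-1+2(i-1)/(K-1)$ for $1\le i\le K$. A *law* is a probability vector $p$ on the atoms, and its mean is $\langle z,p\rangle$. Write $e_i$ for a point mass, $\bar e$ for the uniform law, and $\bar e_S$ for the uniform law on a set $S$. For $y\in[-1,1]$, let $\Pi(y)$ be the law with mean $y$ on the two atoms adjacent to $y$. For $|r|\le1-\gamma$, define the linear map
$$
B_rp=\sum_ip_i\,\Pi(r+\gamma z_i).
$$
It satisfies $\langle z,B_rp\rangle=r+\gamma\langle z,p\rangle$ for every law $p$.

A finite discounted MDP is *admissible* if each transition either continues with a reward in $[-(1-\gamma),1-\gamma]$ or terminates with a reward in $[-1,1]$. All returns then lie in $[-1,1]$, and no clipping is needed. The *loss* of action $a$ at state $x$ is $V^*(x)-Q^*(x,a)\in[0,2]$. Any policy that takes $a$ at $x$ is suboptimal by at least this amount.

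The algorithm stores a row of logits $\theta_n(x,a)\in\mathbb R^K$ for each pair. With $\sigma$ the softmax, put
$$
p_n=\sigma(\theta_n),\qquad Q_n=\langle z,p_n\rangle,\qquad V_n(x)=\max_aQ_n(x,a).
$$
At step $n$, it draws a set of pairs independently of the past, including each pair with the same probability $\lambda>0$. This covers single uniform samples, minibatches, and synchronous updates. For each drawn pair it samples a fresh transition $(R,X')$ and takes the cross-entropy gradient step
$$
\theta_{n+1}(x,a)=\theta_n(x,a)+\alpha_n\bigl(\hat q_n(x,a)-p_n(x,a)\bigr),\tag{1}
$$
$$
\hat q_n(x,a)=\begin{cases}\Pi(R),&\text{on termination},\\ B_R\,p_{n-D_n'}(X',a_n(X')),&\text{otherwise}.\end{cases}
$$
Here $a_n(x)$ maximizes $Q_{n-D_n}(x,\cdot)$, with ties broken by a fixed rule. The lags $D_n,D_n'\le\min\{n,D\}$ are deterministic. Zero lags give the basic algorithm, and positive lags model target tables. The step sizes are deterministic and satisfy
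$$
\alpha_n>0,\qquad\sum_n\alpha_n=\infty,\qquad\sum_n\alpha_n^2<\infty.\tag{2}
$$
We measure time by $t_n=\lambda\sum_{m<n}\alpha_m$.

### 2.2. Stage 1: Sustained Switching

Let $k=\lceil1/\gamma\rceil$, so that $k\ge2$ and $1\le\gamma k<2$. Assume $K\ge2k+2$. Denote the index $k+1$ by $\circ$, and note that $z_\circ<0$. The laws
$$
e_\circ\qquad\text{and}\qquad\mu=\tfrac12(e_1+e_{2k+1})
$$
both have mean $z_\circ$. Every continuing transition in this stage has reward $(1-\gamma)z_\circ$, and we write $B$ for the corresponding map. Then $Be_\circ=e_\circ$, while $B\mu$ has no mass at $\circ$ because $\gamma k\ge1$.

The positive parameters $\omega,\varepsilon,\iota,\Delta,H$ below are chosen in Appendix C. For $j\in\{1,2\}$, set
$$
\nu_j=(1-j\omega)e_\circ+j\omega\bar e,\qquad\mu_j=(1-j\omega)\mu+j\omega\bar e,\qquad G=\frac{K|z_\circ|}{K-1},\qquad\varepsilon'=\frac{\varepsilon}{1-\omega}.
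$$
We specify an action by its continuing transitions and its *terminal vector*, whose $i$th entry is the probability of terminating with reward $z_i$.

A *detector* with source $x'$, speed $j\in\{1,2\}$, and threshold $\vartheta$ is a state with two actions.

- Action 0 moves to $x'$ with probability $\varepsilon'$ and has terminal vector $\nu_j-\varepsilon'B\nu_1$.
- Action 1 has terminal vector $\mu_j-\tfrac12\varepsilon G\vartheta(e_K-e_1)$.

The switching subsystem has three states.

- State $x_2$ is a detector with source $x_1$, speed 1, and threshold $\Delta$.
- State $x_1$ is a detector with source $x_2$, speed 1, and threshold $\Delta$, with one modification. Its action 0 also moves to $x_0$ with probability $\varepsilon H$, and its terminal vector is reduced by $\varepsilon He_\circ$.
- State $x_0$ has actions 0 and 1, with terminal vectors $(1-\iota)\pi+\iota e_K$ and $\mu$. Here $\pi$ is a strictly positive law with mean $z_\circ$ and $\|\pi-e_\circ\|\le\varepsilon$.

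All terminal vectors are nonnegative when $\varepsilon$ is small.

To describe a detector's behavior, use the slow time $u=\omega t/K$ and put $\Lambda_j=K-(K-1)j\omega$. For a bounded measurable input $\beta(u)$, define a slow filter $s=s^j[\beta]$ and a fast filter $f=f^j[\beta]$ by
$$
s'=j(\beta-s),\qquad f'=j\Lambda_j(\beta-f),\qquad s(0)=f(0)=0,\tag{3}
$$
and let $h^j[\beta]=s-f$. Write $\beta_i\in\{0,1\}$ for the action selected at $x_i$. Lemma 7 shows that a detector with source $x_i$ prefers action 1 when $h^j[\beta_i]>\vartheta$, up to a small tolerance.

When $\beta_i$ drops from 1 to 0, the signal $h^j[\beta_i]$ rises and then decays. The end of a pulse at $x_1$ therefore starts a pulse at $x_2$, and conversely. State $x_0$ makes one late switch that starts this alternation.

### 2.3. Stage 2: Amplification

Define
$$
g_K=\max_{2\le i\le K-4}\Bigl(1-\frac1i\Bigr)\frac{2K-4-i}{K-1},\tag{4}
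$$
where $i$ is an integer. Taking $i$ near $\sqrt{2K}$ gives $g_K=2-O(K^{-1/2})$. For a maximizing $i$, let $S$ consist of the top $i-1$ atoms, and put $F=\{3\}\cup S$. Then $S\subseteq\{6,\dots,K\}$, and summing an arithmetic progression gives
$$
\langle z,\bar e_F\rangle=z_3+g_K.\tag{5}
$$

Let $r_\star=z_3-\gamma z_\circ$. This reward is admissible: $\gamma k<2$ gives $r_\star-\gamma\ge-1$, and $z_\circ\ge z_3$ gives $r_\star+\gamma\le1$. We have $B_{r_\star}e_\circ=e_3$, whereas $B_{r_\star}\mu$ is supported on $\{1,2,4,5\}$ and so has no mass on $F$.

Fix a finite set $\Theta$ of nonzero thresholds. Add one detector for each source in $\{x_1,x_2\}$, speed in $\{1,2\}$, and threshold in $\Theta$. We call these detectors *taps*. Finally, add a state $x_\star$ with the following actions.

- For each tap there is a *gamble*. It moves to that tap with probability $1-\kappa-\kappa'$ and reward $r_\star$, and has terminal vector $\kappa\bar e_S+\kappa'\bar e$. Here $0<\kappa'\ll\kappa\ll1$.
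- A *safe* action terminates with a fixed reward $y$.

Every gamble has true value close to $z_3$, near the bottom of the grid.

## 3. Policy Loss

### 3.1. Permanent Loss of the Greedy Policy

**Theorem 1 (Nearly maximal permanent loss).** *Let $\gamma\in(0,1)$ and $K\ge2\lceil1/\gamma\rceil+2$. Fix $\delta\in(0,g_K)$, $M>0$, and a lag bound $D$. There are an admissible MDP with a unique optimal action at every state, a state $x_\star$, and a constant $C$ such that the following holds. For every initial table with entries in $[-M,M]$ and all step sizes satisfying (2), with probability at least $1-C\sum_n\alpha_n^2$, for all sufficiently large $n$,*
$$
V^*(x_\star)-Q^*(x_\star,a)\ge g_K-\delta\qquad\text{for every }a\in\arg\max Q_n(x_\star,\cdot).
$$

For each fixed $\gamma$, the worst-case permanent loss therefore tends to the full value range as the grid is refined. For $K=51$, the theorem covers every $\gamma\ge1/24$ and gives $g_{51}=1.584$. On the usual support $[-10,10]$, this is a loss of almost $15.84$. Q-learning and the mixture update both find the optimal policy on the same MDP.

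Sampling noise plays no part in the failure. With synchronous updates and exact expected targets, the proof applies deterministically to all sufficiently small step sizes with infinite sum, including constant ones.

### 3.2. Proof Sketch

Suppose that a tap has selected action 0 for a long time. Its gamble then predicts almost all mass at atom 3, mass about $\kappa$ on $S$, and mass of order $\kappa'$ elsewhere. When the tap switches, the mean of the target barely changes, but almost all of its mass moves outside $F$.

The logits outside $F$ need time of order $\log(1/\kappa')$ to recover. Until then, the prediction moves toward the law on $F$ that is closest to the target in Euclidean distance. This law is nearly uniform on $F$, however small $\kappa$ is. By (5), the estimated value rises by almost $g_K$.

It remains to keep one such excursion in progress at all times. The states $x_1$ and $x_2$ alternate forever. On every short, late interval, at least one of the four signals $h^j[\beta_i]$ increases at a definite rate. If $\Theta$ is fine enough, that signal crosses a threshold at almost any prescribed moment. Hence, at every large time, some tap has switched at just the right earlier moment, and its gamble appears better than the safe action. Appendices A–C give the proof.

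## 4. Averaged Estimates

Averaging is a natural response to oscillation. Define
$$
\bar Q_n=\frac{\sum_{m<n}\alpha_mQ_m}{\sum_{m<n}\alpha_m}.
$$
We leave the training rule (1) unchanged and use $\bar Q_n$ to select the final policy.

**Theorem 2 (Sharp loss after averaging).**

*(a) On every admissible MDP, for every initial table and all step sizes satisfying (2), almost surely*
$$
Q^*-o(1)\le\bar Q_n\le Q^*+2\gamma+o(1).
$$
*Consequently, every action that is greedy for $\bar Q_n$ has loss at most $2\gamma+o(1)$.*

*(b) Theorem 1 remains true with $\bar Q_n$ in place of $Q_n$ and $\gamma(g_K-\delta)$ in place of $g_K-\delta$.*

Averaging removes the excursions of the individual gambles. However, the maximum over the gambles is taken inside the target, before any averaging, so a predecessor of $x_\star$ receives a target that is always too high. In the worst case, averaging gains only a factor of $\gamma$. Appendix D gives the proof.

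## 5. Conclusion

With its cross-entropy update, tabular C51 can permanently select nearly the worst possible actions. As the grid is refined, the worst-case loss tends to $2$ for the current estimates and to $2\gamma$ for their averages.

These are asymptotic worst-case results, and the MDPs we construct are very large. We have not determined the exact worst case at finite $K$, or treated grids with $K<2\lceil1/\gamma\rceil+2$. The analysis assumes uniform sampling and plain gradient steps, so it does not cover adaptive exploration or Adam.

## Appendix A. Dynamics of a Single Row

Norms are Euclidean, paths are Lipschitz, and differential relations hold almost everywhere. The Jacobian of the softmax at $p$ is $J(p)=\operatorname{diag}(p)-pp^\top$. We say that a path $\phi(t)\in\mathbb R^K$ *follows* the laws $q(t)$ *with error* $\xi$ if
$$
\|\dot\phi-(q(t)-\sigma(\phi))\|\le\xi.
$$

### A.1. Constant targets

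**Lemma 3 (Tracking).** *Let $\phi$ follow a constant law $q$ with error $\xi$, and suppose $\max_i\phi_i(0)-\min_i\phi_i(0)\le M'$.*

*(a) For each $\epsilon>0$, there are $t_0,\xi_0>0$, depending only on $q,M',\epsilon$, such that $\|\sigma(\phi(t))-q\|\le\epsilon$ whenever $t\ge t_0$ and $\xi\le\xi_0$.*

*(b) If $\min_iq_i\ge q_->0$, there is $C=C(q_-,M',K)$ such that $\|\sigma(\phi(t))-q\|\le C(e^{-t/C}+\xi)$ whenever $\xi\le1/C$.*

*Proof.* Put $p=\sigma(\phi)$ and $E=\mathrm{KL}(q\|p)$. Then $E(0)\le M'+\log K$ and
$$
\dot E=\langle p-q,\dot\phi\rangle\le-\tfrac12\|p-q\|^2+\tfrac12\xi^2.
$$
Pinsker's inequality gives $\|p-q\|^2\le2E$. Conversely, $E\to0$ as $p\to q$, so $\|p-q\|$ is bounded away from zero on $\{E\ge\epsilon^2/2\}$. For small $\xi$, the function $E$ decreases at a fixed positive rate on that set. This proves (a).

For (b), consider the set $\{E\le M'+\log K+1\}$. Since $q_-\log(1/p_i)\le E+\log K$, every $p_i$ is at least some $c'>0$ there. Hence $E\le\sum_i(q_i-p_i)^2/p_i\le\|p-q\|^2/c'$, and $\dot E\le-c'E/2+\xi^2/2$. The set is invariant when $\xi^2\le c'$, and integration proves the claim. ∎

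### A.2. The excursion of a gamble

The limiting targets of a gamble, before and after its tap switches, are
$$
q^0=(1-\kappa-\kappa')e_3+\kappa\bar e_S+\kappa'\bar e,\qquad q^1=(1-\kappa-\kappa')B_{r_\star}\mu+\kappa\bar e_S+\kappa'\bar e.
$$

**Lemma 4 (Amplification).** *For every $\delta_1\in(0,1)$ and $M$, there are positive $\kappa,\kappa',\tau,W,\ell,\xi$, with $\kappa+\kappa'\le\delta_1$ and $\ell<\min\{1,\tau,W\}$, such that the following holds. Let $\phi$ start in $[-M,M]^K$ and follow laws $q(\cdot)\ge\kappa'\bar e$ with error $\xi$. Suppose that, for some $t\ge W$,*
$$
\|q-q^0\|\le\xi\ \text{ on }[t-W,t-\ell],\qquad\|q-q^1\|\le\xi\ \text{ on }[t+\ell,t+\tau].
$$
*Then $\langle z,\sigma(\phi(t+\tau))\rangle\ge z_3+g_K-\delta_1$.*

*Proof.* **The exact excursion.** Take $\kappa=\delta_1/2$. On the closed simplex, consider
$$
\dot p=J(p)(q^1-p),\qquad p(0)=q^0.\tag{6}
$$
First let $\kappa'=0$. Then $q^0$ has support $F$, and the restriction of $q^1$ to $F$ is $\kappa\bar e_S$. The solution vanishes outside $F$. On $F$ it equals $\sigma(\psi)$, where $\psi\in\mathbb R^F$ solves $\dot\psi=\kappa\bar e_S-\sigma(\psi)$.

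Adding the constant vector $(1-\kappa)\bar e_F$ to $\dot\psi$ does not change $\sigma(\psi)$. Lemma 3 therefore gives
$$
p(t)\to\kappa\bar e_S+(1-\kappa)\bar e_F.
$$
By (5), this limit has mean at least $z_3+g_K$. Choose $\tau>0$ with $\langle z,p(\tau)\rangle>z_3+g_K-\delta_1/2$. The vector field in (6) is polynomial, so this strict inequality persists for some $\kappa'\in(0,\delta_1/2]$. Fix such a $\kappa'$.

**A uniform bound on the logits.** Let $\tilde\phi$ be $\phi$ minus its coordinate average, and put $q_-=\kappa'/K$. Since the entropy of a law is at most $\log K$,
$$
\langle\theta,\sigma(\theta)\rangle\ge\max_i\theta_i-\log K\qquad\text{for every }\theta\in\mathbb R^K.\tag{7}
$$
Also $\langle\tilde\phi,q\rangle\le\max_i\tilde\phi_i-q_-\|\tilde\phi\|/\sqrt K$. For $\xi\le q_-/(2\sqrt K)$, these inequalities give
$$
\frac12\frac{d}{dt}\|\tilde\phi\|^2\le\log K-\frac{q_-}{2\sqrt K}\|\tilde\phi\|.
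$$
Thus $\|\tilde\phi\|$ is bounded for all time by a constant depending only on $M,K,\kappa'$.

**Perturbations.** By this bound and Lemma 3, $\sigma(\phi(t-\ell))$ is arbitrarily close to $q^0$ when $W$ is large and $\xi$ is small, uniformly in $t$. The prediction moves by $O(\ell)$ on $[t-\ell,t+\ell]$. On $[t+\ell,t+\tau]$, it satisfies the differential equation in (6) with error $O(\xi)$. Since $\tau$ is fixed, Gronwall's inequality makes its final mean differ from $\langle z,p(\tau)\rangle$ by at most $\delta_1/2$, for suitable $\ell,W,\xi$. ∎

### A.3. The starting switch

**Lemma 5 (One late switch).** *Fix a strictly positive law $\pi$ with mean $z_\circ$, and numbers $M,\ell',t_1>0$. For every sufficiently small $\iota>0$, there is $\zeta>0$ with the following property. Let $\phi^0,\phi^1$ start in $[-M,M]^K$ and follow $(1-\iota)\pi+\iota e_K$ and $\mu$, respectively, with error $\zeta$. Put $\Gamma=\langle z,\sigma(\phi^1)-\sigma(\phi^0)\rangle$. Then, for some $t_\times\ge2t_1$,*
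$$
\Gamma>\zeta\ \text{ on }[t_\times/2,\,t_\times-\ell'],\qquad\Gamma<-\zeta\ \text{ on }[t_\times+\ell',\infty).
$$

*Proof.* First consider the exact flows. All estimates below are uniform over the initial rows and over $\iota\le1/2$. The constant $c'>0$ may decrease from line to line. Lemma 3(b) gives
$$
\langle z,\sigma(\phi^0)\rangle=z_\circ+\iota(1-z_\circ)+O(e^{-c't}).
$$

Write $\phi=\phi^1$ and $p=\sigma(\phi)$. Let $N$ be the set of atoms other than $1$ and $2k+1$, and put $m=\sum_{i\in N}p_i$. Lemma 3(a) gives $m\to0$. Since $\mathrm{KL}(\mu\|p)$ is nonincreasing, $1-m\ge c'$. The difference $v=\phi_1-\phi_{2k+1}$ satisfies $\dot v=-(1-m)\tanh(v/2)$. Therefore $p_1-p_{2k+1}=O(e^{-c't})$.

For $i\in N$, we have $\dot p_i=-p_i(p_i+\chi)$, where
$$
\chi=\langle p,\mu-p\rangle=\frac{m(1-m)}2-\frac{(p_1-p_{2k+1})^2}{2}-\sum_{i\in N}p_i^2.
$$
Since $\chi\le m/2$, we get $\dot m\ge-3m^2/2$, and hence $m\ge c'/(1+t)$. The formula for $\chi$ then shows that $\chi\ge0$ for large $t$.

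For $i,i'\in N$, the derivative of $|\phi_i-\phi_{i'}|$ is $-|p_i-p_{i'}|$. These differences do not increase, so $p_i\ge c'/(1+t)$ for each $i\in N$. Since $|p_i-p_{i'}|\ge\min\{p_i,p_{i'}\}|\phi_i-\phi_{i'}|$, they tend to zero. Thus $p_i/p_{i'}\to1$.

Set $Y=\sum_{i\in N}(z_i-z_\circ)p_i$. Its coefficients sum to $-Kz_\circ>0$. The preceding facts give, for all large $t$,
$$
Y\ge c'/t,\qquad\dot Y\le-c'/t^2,\qquad Y\to0,\qquad\langle z,p\rangle=z_\circ+Y+O(e^{-c't}).
$$
For small $\iota$, let $t_\times$ be the unique large time at which $Y=\iota(1-z_\circ)$. Then $t_\times\ge c'/(2\iota)$ and
$$
\Gamma(t)=Y(t)-Y(t_\times)+O(e^{-c't}).
$$
On the two stated intervals, $Y(t)-Y(t_\times)$ has the required sign and magnitude at least $c'\ell'/(t_\times+\ell')^2$. For small $\iota$, this is more than twice the error $O(e^{-c't_\times/2})$.

Now fix $\iota$. Since $Y\to0$ uniformly, $t_\times$ is bounded above over the initial rows. Hence $|\Gamma|$ has a uniform positive lower bound on the two intervals. As $\zeta\to0$, the perturbed predictions approach the exact ones uniformly on $[0,\infty)$. This follows from Gronwall's inequality on bounded intervals and Lemma 3(a) afterwards. ∎

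## Appendix B. The Switching Subsystem

This appendix concerns only the filters (3), in slow time. For inputs in $[0,1]$, both filters stay in $[0,1]$. The next lemma allows arbitrary decisions near the threshold.

**Lemma 6 (Sustained switching).** *There are positive constants $\omega_0,\Delta,\eta,H,L,b,c$, depending only on $K$, with the following property. Let $\omega\le\omega_0$ and $u_*\ge L$. Let $\beta_0,\beta_1,\beta_2$ be measurable and $\{0,1\}$-valued, and put*
$$
\hat h_1=h^1[\beta_1],\qquad\hat h_2=h^1[\beta_2+H\beta_0].
$$
*Assume that:*

1. *$\beta_0=1$ on $[u_*-L,u_*]$, and $\beta_0=0$ on $[u_*+b,\infty)$.*
2. *For $u\ge u_*$ and $\{i,i'\}=\{1,2\}$, we have $\beta_i=1$ whenever $\hat h_{i'}>\Delta+\eta$, and $\beta_i=0$ whenever $\hat h_{i'}<\Delta-\eta$.*

*Then, on every sufficiently late interval of length $b$, one of the four functions $h^j[\beta_i]$, with $i,j\in\{1,2\}$, has derivative at least $c$ almost everywhere.*

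*Proof.* **Constants.** Let $T=\frac{3\log K}{4(K-1)}$. Since $K\ge6$,
$$
Ke^{-(K-1)T}=K^{1/4}>\tfrac32,\qquad Ke^{-2(K-1)T}=K^{-1/2}<\tfrac12.
$$
Both $\Lambda_j$ tend to $K$ as $\omega\to0$. We can therefore choose $d\in(0,T)$, then $0<\rho\le(1-e^{-d/2})/2$, and then $\omega_0$, so that for all $\omega\le\omega_0$ we have $2\le\Lambda_j\le K$ and
$$
(1-\rho)\Lambda_1e^{-(\Lambda_1-1)(T+d)}-e^d\ge\tfrac12,\tag{8}
$$
$$
1-\rho-\Lambda_2e^{2\Lambda_2d-2(\Lambda_2-1)T}\ge\tfrac12.\tag{9}
$$
Put $L=\log(1/\rho)$, $u_-=\log(\rho/(2\Delta))$, and $u_+=d+\log(1/\Delta)$. Choose $\Delta\le1/3$ so small that
$$
u_-\ge d+T+L,\qquad e^{-2(u_--d)}\le\frac{\Delta}{2K}.\tag{10}
$$
Set
$$
c=\tfrac12e^{-2u_+},\qquad b=\min\Bigl\{\frac d4,\frac{c}{12K^2}\Bigr\},\qquad\eta=\frac{\Delta(1-e^{-b})}{5}.
$$
The constant $H$ is chosen below.

**Response to a drop.** Suppose that speed-one filters have input in $[0,1]$, with $s(0)\in[1-\rho,1]$ and $f(0)\in[0,1]$. If the input vanishes on $[b,u]$ and $u\ge d$, then
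$$
\rho e^{-u}\le s(u)-f(u)\le e^{-(u-d)},\qquad f(u)\le e^{-2(u-d)}.\tag{11}
$$
Indeed, $(1-\rho)e^{-u}\le s(u)\le e^{-(u-b)}$ and $f(u)\le e^{-2(u-b)}\le e^{-u-d/2}$.

**Handovers.** Write $\hat h_i=\hat s_i-\hat f_i$. After $u_*+b$, the pair $(\hat s_i,\hat f_i)$ obeys the speed-one equations with input $\beta_i$. Call a time $u_0\ge u_*+b$ a *handover from $i$ to $i'$* if:

- $\beta_i=1$ and $\beta_{i'}=0$ almost everywhere on $[u_0-L,u_0]$;
- $\hat h_{i'}(u_0)=\Delta+\eta$ and $\hat f_{i'}(u_0)\le\Delta/(2K)$;
- $\hat s_i(u_0)\le1$ and $\hat f_i(u_0)\le1$.

At a handover, $\hat s_i\ge1-\rho$ and $\Delta\le\hat s_{i'}\le3\Delta\le1$. All four hatted filters stay in $[0,1]$ from then on.

**A first handover exists.** Measure time from $u_*$. Applying (11) to $\beta_0$ gives
$$
\hat h_2(u)\ge H\rho e^{-u}-1\ge1\qquad\text{for }d\le u\le u_H:=\log(H\rho/2).
$$
Take $H$ so large that $u_H\ge u_++1+L$. Let $u_0$ be the first time after $d$ at which $\hat h_2\le\Delta+\eta$, so that $u_0\ge u_H$.

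On $[d,u_0)$ we have $\beta_1=1$, and hence $\hat h_1\le1-\hat f_1\le e^{-(u-d)}$. For $u\ge u_++1$, this is below $\Delta-\eta$. Thus $\beta_2=0$ on $[u_++1,u_0)$. If $u_0$ were infinite, then $\hat h_2$ would tend to zero, so $u_0$ is finite. Moreover,
$$
\hat f_2(u_0)\le e^{-2(u_H-u_+-1)}+He^{-2(u_H-d)}=O(1/H).
$$
For large $H$, the time $u_0$ is therefore a handover from 1 to 2.

**Each handover produces another.** Measure time from a handover from $i$ to $i'$. Variation of constants gives
$$
\hat h_{i'}(u)=\hat s_{i'}(0)e^{-u}-\hat f_{i'}(0)e^{-\Lambda_1u}+\int_0^u\bigl(e^{-v}-\Lambda_1e^{-\Lambda_1v}\bigr)\beta_{i'}(u-v)\,dv.
$$
By (8), the kernel is negative for $v\le d$. The sum of the first two terms starts at $\Delta+\eta$ and has derivative at most $-\frac\Delta2e^{-u}$. For $b\le u\le d$, it follows that
$$
\hat h_{i'}(u)\le\Delta+\eta-\tfrac\Delta2(1-e^{-b})<\Delta-\eta.
$$
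Thus $\beta_i=0$ on $[b,d]$. By (10) and (11), $\hat h_i(d)\ge\rho e^{-d}>\Delta+\eta$.

Let $u_1$ be the first time after $d$ at which $\hat h_i\le\Delta+\eta$ or $\hat h_{i'}\ge\Delta-\eta$. On $[d,u_1)$ we have $\beta_i=0$ and $\beta_{i'}=1$, so
$$
\hat h_{i'}'=(\Lambda_1-1)(\hat f_{i'}-1)-\hat h_{i'}\le-\hat h_{i'}.
$$
Hence $\hat h_{i'}\le\max\{\hat h_{i'}(d),0\}<\Delta-\eta$, and the second alternative cannot occur. Equation (11) now gives $u_-\le u_1\le u_+$. By (10) and (11), $u_1$ is a handover from $i'$ to $i$. Handovers therefore continue forever.

**Some signal is always increasing.** Keep the same time origin. On $[b,T+d]$ we have $\beta_i=0$. The speed-one filters of $\beta_i$ satisfy $f\ge(1-\rho)e^{-\Lambda_1u}$ and $s\le e^{d-u}$ there. By (8),
$$
(h^1[\beta_i])'=\Lambda_1f-s\ge\tfrac12e^{-u}\ge c\qquad\text{on }[b,T+d].
$$

Now let $s,f$ be the speed-two filters of $\beta_{i'}$, and put $A=(1-s)-\Lambda_2(1-f)$. At almost every time,
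$$
(h^2[\beta_{i'}])'=2A+2(\Lambda_2-1)(1-\beta_{i'})\ge2A.
$$
On $[T,u_1]$, we have $1-s\ge(1-\rho)e^{-2u}$ and $1-f\le e^{-2\Lambda_2(u-d)}$. By (9), $A\ge\frac12e^{-2u}\ge c$ there. Since $|A'|\le3K^2$, the choice of $b$ gives $A\ge c/2$ until $u_1+2b$. Hence
$$
(h^2[\beta_{i'}])'\ge c\qquad\text{on }[T,u_1+2b].
$$
The next handover supplies an interval beginning at $u_1+b$. Consecutive intervals in this sequence overlap by at least $b$, so every late interval of length $b$ lies inside one of them. ∎

## Appendix C. Proof of Theorem 1

### C.1. Approximate trajectories

A *$\zeta$-trajectory* consists of a path of tables $\phi(t)$, with initial entries in $[-M,M]$, and measurable action choices $a_t(x)$. Write $p_t=\sigma(\phi(t))$ and $Q_t=\langle z,p_t\rangle$. We require
$$
Q_t(x,a_t(x))\ge\max_aQ_t(x,a)-\zeta,
$$
and that each row follows, with error $\zeta$, its expected target computed from $p_t$ and $a_t$. We regard $\beta_i=a_t(x_i)$ as a function of slow time.

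**Lemma 7 (Detector response).** *Fix $\omega<1/2$ and $\Delta,H,\Theta,M$. There is a constant $C_1$ such that, for every sufficiently small $\varepsilon$ and its associated $\pi$, there are $t_1,\zeta_1>0$ with the following property. For all $\iota\le\varepsilon$ and $t\ge t_1$, along every $\zeta_1$-trajectory, each detector $x$ with speed $j$ and threshold $\vartheta$ satisfies*
$$
\|p_t(x,0)-\nu_j\|+\|p_t(x,1)-\mu_j\|\le C_1\varepsilon,\tag{12}
$$
$$
\bigl|Q_t(x,1)-Q_t(x,0)-\varepsilon G\bigl(h^j[\beta](\omega t/K)-\vartheta\bigr)\bigr|\le C_1\varepsilon^2.\tag{13}
$$
*Here $\beta=\beta_i$ if the source is $x_i$, except that $\beta=\beta_2+H\beta_0$ for $x=x_1$.*

*Proof.* Take $\zeta_1\le\varepsilon^2$. The implied constants below do not depend on $\varepsilon$ or $\iota$. The waiting times may depend on $\varepsilon$, but not on $\iota$.

The two targets of a detector are always within $O(\varepsilon)$ of the positive laws $\nu_j$ and $\mu_j$. Lemma 3(b) gives (12). Applied to the exact constant target of action 1, it also gives, for large $t$,
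$$
Q_t(x,1)=\langle z,\nu_j\rangle-\varepsilon G\vartheta+O(\varepsilon^2).\tag{14}
$$
After decreasing $\zeta_1$ if necessary, Lemma 3 shows that the two rows at $x_0$ are eventually within $O(\varepsilon)$ of $e_\circ$ and $\mu$. This is uniform in $\iota$ because $(1-\iota)\pi+\iota e_K\ge\pi/2$.

By (12), the selected law at $x_i$, for $i=1,2$, is $\nu_1+\beta_i(1-\omega)(\mu-e_\circ)+O(\varepsilon)$. The target of action 0 at $x$ is therefore
$$
\nu_j+\varepsilon\beta w+O(\varepsilon^2),\qquad w=B\mu-e_\circ.
$$
The deviation $\psi=p_t(x,0)-\nu_j$ is $O(\varepsilon)$, and so
$$
\dot\psi=J(\nu_j)(\varepsilon\beta w-\psi)+O(\varepsilon^2).\tag{15}
$$

The vector $w$ has coordinate sum zero, $\langle z,w\rangle=0$, and $w_\circ=-1$. Split it as
$$
w=w_{\rm f}+w_{\rm s},\qquad w_{\rm f}=\frac K{K-1}(\bar e-e_\circ).
$$
Then $w_{\rm s}$ has sum zero and vanishes at $\circ$. Direct calculation gives
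$$
J(\nu_j)w_{\rm s}=\frac{j\omega}{K}w_{\rm s},\qquad J(\nu_j)w_{\rm f}=\frac{j\omega}{K}\Lambda_jw_{\rm f},\qquad\langle z,w_{\rm f}\rangle=G=-\langle z,w_{\rm s}\rangle.
$$
Thus $\hat\psi=\varepsilon(f^j[\beta]w_{\rm f}+s^j[\beta]w_{\rm s})$ solves (15) without its error term, and $\langle z,\hat\psi\rangle=-\varepsilon Gh^j[\beta]$.

On vectors with sum zero, the symmetric matrix $J(\nu_j)$ has eigenvalues at least $j\omega/K$. Hence $\psi-\hat\psi=O(\varepsilon^2)$ after a further waiting time. Together with (14), this proves (13). ∎

### C.2. Choice of parameters

**Proposition 8 (Deterministic failure).** *Fix $\delta\in(0,g_K)$, $M$, and a safe reward $y\in[z_3+\delta/4,\,z_3+g_K-\delta/4]$. The parameters of Section 2 and a number $\zeta>0$ can be chosen so that the following hold.*

*(a) The MDP is admissible and has a unique optimal action at every state. Every gamble has $Q^*<z_3+\delta/4$, and $V^*(x_\star)=y$.*

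*(b) Along every $\zeta$-trajectory, for all sufficiently large $t$,*
$$
\max_{\text{gambles }a}Q_t(x_\star,a)\ge z_3+g_K-\frac\delta{16},\qquad Q_t(x_\star,\text{safe})\le y+\frac\delta{16}.
$$

*Proof.* We choose the parameters in the following order.

1. Take $\kappa,\kappa',\tau,W,\ell,\xi$ from Lemma 4 with $\delta_1=\delta/16$. Take $\omega_0,\Delta,\eta,H,L,b,c$ from Lemma 6.
2. Choose $\omega<\min\{\omega_0,\delta/32\}$ with $(W+\tau)\omega/K\le b$. Require also that the tap laws $\nu_j$ and $\mu_j$ produce gamble targets within $\xi/2$ of $q^0$ and $q^1$, respectively.
3. Put $\Delta'=c\ell\omega/K$ and $\eta'=\min\{\eta,\Delta'/4\}$. Let $\Theta$ be the set of odd multiples of $\Delta'/2$ in $[-2,2]$.
4. Choose $\varepsilon$ small enough for Lemma 7 and for part (a) below, with $(C_1+1)\varepsilon<G\eta'$. Require also that the error in (12) changes a gamble target by at most $\xi/2$. Fix $\pi$, take $t_1,\zeta_1$ from Lemma 7, and enlarge $t_1$ so that $\omega t_1/K\ge L+b$.
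5. Choose $\iota\le\varepsilon$ and $\zeta$ from Lemma 5, with $\ell'=Kb/(2\omega)$. Decrease $\zeta$ so that $\zeta\le\min\{\zeta_1,\varepsilon^2,\xi\}$ and so that Lemma 3(a) gives the stated bound for the safe action.

**True values.** At $x_0$, action 0 is strictly better, and $V^*(x_0)=z_\circ+O(\varepsilon)$. For a detector with source $x_i$,
$$
Q^*(x,1)=\langle z,\nu_j\rangle-\varepsilon G\vartheta,\qquad Q^*(x,0)=\langle z,\nu_j\rangle+\varepsilon'\gamma\bigl(V^*(x_i)-\langle z,\nu_1\rangle\bigr).
$$
At $x_1$, the second formula has the additional term $\varepsilon H\gamma(V^*(x_0)-z_\circ)=O(\varepsilon^2)$.

Since all values are bounded, these formulas first give $V^*(x_i)=\langle z,\nu_1\rangle+O(\varepsilon)$ for $i=1,2$. They then give $Q^*(x,0)=\langle z,\nu_j\rangle+O(\varepsilon^2)$. All thresholds are nonzero, so no detector has a tie when $\varepsilon$ is small.

Each tap has value within $2\omega+O(\varepsilon)$ of $z_\circ$. Every gamble therefore has value at most
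$$
z_3+2(\kappa+\kappa')+2\omega+O(\varepsilon)<z_3+\delta/4.
$$
This proves (a).

**Estimates.** By (13), after time $t_1$ a detector selects action 1 whenever its signal exceeds $\vartheta+\eta'$. It selects action 0 whenever the signal is below $\vartheta-\eta'$. Lemma 5 gives the first hypothesis of Lemma 6 with $u_*=\omega t_\times/K-b/2$, and the detector rule gives the second.

Let $t$ be large. The interval $[t-W,t+\tau]$ has length at most $b$ in slow time. By Lemma 6, some $h^j[\beta_i]$ increases on it at rate at least $c\omega/K$ per unit of $t$. Choose $\vartheta\in\Theta$ within $\Delta'/2$ of the value of this signal at time $t$. The signal is then at most $\vartheta-\Delta'/2$ on $[t-W,t-\ell]$, and at least $\vartheta+\Delta'/2$ on $[t+\ell,t+\tau]$.

The tap with source $x_i$, speed $j$, and threshold $\vartheta$ therefore selects action 0 on the first interval and action 1 on the second. By (12) and choices 2 and 4, its gamble satisfies the hypotheses of Lemma 4. That gamble has estimated value at least $z_3+g_K-\delta/16$ at time $t+\tau$. Since this holds for every large $t$, part (b) follows. ∎

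### C.3. Completing the proof

Take the MDP of Proposition 8 with $y=z_3+g_K-\delta/4$. Let $q_n$ be the table of expected targets at step $n$, given the past. Equation (1) can be written as
$$
\theta_n=\theta_0+\lambda\sum_{m<n}\alpha_m(q_m-p_m)+Z_n,\tag{16}
$$
where $Z_n$ is a martingale. Any two laws are at squared distance at most 2. If the table has $n_{\rm rows}$ rows, Doob's inequality gives, for every $\zeta'>0$,
$$
\Pr\Bigl(\sup_n\|Z_n\|>\zeta'\Bigr)\le\frac{2n_{\rm rows}}{\zeta'^2}\sum_n\alpha_n^2.
$$
Take $C=2n_{\rm rows}/\zeta'^2$, with $\zeta'$ fixed below. We may assume $\sup_n\alpha_n\le\zeta'$, since otherwise the claimed probability bound is negative.

Set $\phi(t_n)=\theta_n-Z_n$, interpolate linearly, and let $a_t=a_n$ on $[t_n,t_{n+1})$. On this interval, $\dot\phi=q_n-p_n$. On the event $\sup_n\|Z_n\|\le\zeta'$, every current or lagged row used at step $n$ is within $(1+\sqrt2(D+1))\zeta'$ of the corresponding row of $\phi(t)$.

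The softmax is Lipschitz, and the expected targets are affine in the selected laws. For sufficiently small $\zeta'$, the path $\phi$ is therefore a $\zeta$-trajectory, and its values at $t_n$ differ from $Q_n$ by at most $\delta/32$. Since $t_n\to\infty$, Proposition 8(b) gives, for all large $n$,
$$
V_n(x_\star)\ge z_3+g_K-\frac{3\delta}{32},\qquad Q_n(x_\star,\text{safe})\le y+\frac{3\delta}{32}.\tag{17}
$$
The first bound exceeds the second, so every greedy action is a gamble. By Proposition 8(a), its loss exceeds $y-z_3-\delta/4=g_K-\delta/2$. ∎

## Appendix D. Proof of Theorem 2

**Part (a).** By (7), $\langle\theta,\hat q-\sigma(\theta)\rangle\le\log K$ for every law $\hat q$. Each row therefore satisfies
$$
\|\theta_{n+1}\|^2\le\|\theta_n\|^2+2\alpha_n\log K+2\alpha_n^2.
$$
It follows that $\theta_n=O(\sqrt{t_n})$ as $n\to\infty$. The martingale $Z_n$ is bounded in $L^2$ and converges almost surely. Dividing (16) by $t_n$ shows that the weighted average of $q_m-p_m$ tends to zero.

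Let $\bar r$ be the expected reward and $P$ the substochastic kernel of continuing transitions. The projection preserves means, the lags are bounded, and $\alpha_m\to0$. Hence $\langle z,q_m\rangle=\bar r+\gamma PV_m+o(1)$. Write $\bar V_n$ for the weighted average of the $V_m$. Averaging and subtracting the Bellman equation for $Q^*$ gives
$$
\bar Q_n-Q^*=\gamma P(\bar V_n-V^*)+o(1).\tag{18}
$$
The upper bound follows from $\bar V_n-V^*\le2$.

For the lower bound, let $E_n=\max_{x,a}[Q^*(x,a)-\bar Q_n(x,a)]_+$. An average of maxima is at least the maximum of the averages, so $\bar V_n\ge V^*-E_n$. Equation (18) gives $E_n\le\gamma E_n+o(1)$, and thus $E_n\to0$. Finally, if $a$ maximizes $\bar Q_n(x,\cdot)$, then
$$
V^*(x)\le\bar Q_n(x,a)+o(1)\le Q^*(x,a)+2\gamma+o(1).
$$

**Part (b).** Use Proposition 8 with $y=z_3+\delta/4$. Add a state $x_\dagger$ with two actions. Action *go* moves to $x_\star$ with reward $(1-\gamma)z_3$. Action *stop* terminates with reward $y'=z_3+\gamma(g_K-\delta/4)$. Then
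$$
Q^*(x_\dagger,\text{stop})-Q^*(x_\dagger,\text{go})=\gamma(g_K-\delta/2)>0.
$$

No transition enters $x_\dagger$, so the argument of Appendix C.3 still gives (17) with probability at least $1-C\sum_n\alpha_n^2$. On that event, (18) implies
$$
\bar Q_n(x_\dagger,\text{stop})\to y',\qquad\liminf_n\bar Q_n(x_\dagger,\text{go})\ge z_3+\gamma\Bigl(g_K-\frac{3\delta}{32}\Bigr)>y'.
$$
Thus *go* is the only greedy action for $\bar Q_n$ at $x_\dagger$ for all large $n$, and its loss exceeds $\gamma(g_K-\delta)$. ∎
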